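# On Restricted Disjunctive Temporal Problems with Compressed Calendars: An Algorithm and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Restricted Disjunctive Temporal Problem (RDTP) combines difference constraints ($\mathtt t_1$), lists of time windows ($\mathtt t_2$), and disjunctions of two windows ($\mathtt t_3$). The algorithms of Kumar and of Comin and Rizzi take time at least linear in the number of windows. We ask what happens when the windows of each time-point form a *calendar* generated by a grammar, so that there may be exponentially many. Throughout, data are integers in binary and the horizon is finite. The problem is then NP-complete already for two time-points.

Our first result confines the difficulty to a single word. Shift the calendars by the least feasible schedule of the $\mathtt t_1$-constraints and superpose them. The RDTP can be solved in deterministic time polynomial in the input size and in the size of the smallest grammar for this superposition. That grammar need not be given.

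Our second result is a dichotomy. Fix any $k$-automatic sequence, and allow constraints that prescribe its letter at a time-point or require a time-point to be a multiple of a power of $k$. Then either all superpositions have polynomial-size grammars and the RDTP is in P, or the RDTP is NP-complete. One can decide which case holds. The paperfolding sequence falls in the first case and the Thue–Morse sequence in the second. Finally, with multi-head hyperarc-constraints the problem is NP-complete even when the superposition has a small grammar.

## 1 Introduction

Temporal constraint networks are a standard model in planning and scheduling. The Simple Temporal Problem (STP) [7] allows only constraints $Y-X\le w$ and is solved by shortest paths. Kumar [13] showed that two kinds of disjunction can be added at polynomial cost: a list of windows for one time-point, and a choice between two windows for two time-points. The resulting problem is the RDTP.

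Comin and Rizzi [6] solved RDTPs faster, by shortest paths and 2-SAT. They also proved that windows combined with multi-head hyperarcs give a problem in NP ∩ co-NP. Sartori, Smet and Vanden Berghe [18] give further algorithms for the case without $\mathtt t_3$-constraints.

All these algorithms read an explicit list of windows. Yet availability is usually produced by rules: shifts make up days, days make up rosters, and rosters repeat with exceptions. Such a description is a grammar, and it can be exponentially shorter than the list. The value iteration of [6] may then push a time-point through exponentially many windows. This raises the question studied here: *when can an RDTP be solved without unpacking its calendars?*

Two lines of earlier work bear on it. The first concerns periodic windows. Networks with several granularities are NP-hard [3]. When the periods form a divisibility chain, polynomial algorithms are known for a single time-point [8] and for difference constraints with congruences [16]. Those algorithms rely on exact periodicity.

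The second concerns compressed words. It is NP-complete to decide whether two grammar-compressed binary words have a 1 in a common position (see [15, 1]). So our problem is hard for two time-points constrained to coincide. In such a rigid network the evident remedy is to superpose the calendars, which works whenever the superposition remains compressible. A general network has slack, however, and its calendars can be aligned in exponentially many ways.

*Contributions.* We prove that one alignment is enough. Let $S$ be the superposition of the calendars, each shifted by the least feasible schedule of the underlying STP. A compressed RDTP is solvable in time polynomial in its size $N$ and in the size $g(S)$ of the smallest grammar for $S$ (Theorem 3). For example, suppose that all calendars are read from one compressed word. Then the running time is polynomial in $N$ and in the largest minimum delay $W^-$, whatever the maximum delays are (Corollary 1).

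As a second contribution, we show that for automatic calendars with granularity constraints this sufficient condition is also necessary, unless P = NP. Every automatic sequence yields either compressible superpositions or an NP-complete problem (Theorem 4). Lastly, the algorithm has no analogue for hyperarcs, unless P = NP (Proposition 1).

| Problem | Condition | Complexity | See |
|---|---|---|---|
| Compressed RDTPs | none | time $\mathrm{poly}(N,g(S))$ | Sect. 3, 4 |
| Compressed RDTPs | one shared word | time $\mathrm{poly}(N,W^-)$ | Sect. 4 |
| Fixed automatic calendar, with granularities | polynomially many patterns | P | Sect. 5 |
| Fixed automatic calendar, with granularities | otherwise | NP-complete | Sect. 5 |
| Compressed $\mathtt t_2$HyTPs | even if $g(S)=O(N)$ | NP-complete | Sect. 6 |

**Table 1.** Overview of the results.

Several ingredients are borrowed. Reweighting by a feasible schedule and the reduction to 2-SAT follow [6]. Sampling a word near the cuts of its grammar is the string attractor technique [12], and building shortcuts scale by scale is familiar from hopsets [5]. The step that joins them is Lemma 3, which bounds the number of shortcuts needed. In Section 5 we count patterns by a bounded-range version of maximal pattern complexity [11]. The automaton condition there is akin to the two-cycle criterion for non-tame Toeplitz shifts [9].

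## 2 Background

Words are indexed from 0, and intervals are intervals of integers.

### 2.1 Restricted Disjunctive Temporal Problems

**Definition 1** ([13, 6]). An *RDTN* consists of a set $\mathcal T$ of $n$ time-points and of constraints of three types:

- ($\mathtt t_1$) $Y-X\le w$;
- ($\mathtt t_2$) $\bigvee_i(l_i\le X\le u_i)$;
- ($\mathtt t_3$) $(l_1\le X\le u_1)\vee(l_2\le Y\le u_2)$.

The *RDTP* asks whether some schedule satisfies all of them.

We take all constants to be integers in binary. Rounding a feasible real schedule down then keeps it feasible, so we consider integer schedules only.

The Bellman–Ford algorithm either finds the $\mathtt t_1$-constraints inconsistent or returns their least non-negative feasible schedule $\pi$. We assume the latter from now on. The *reduced weight* of $Y-X\le w$ is $w^\pi=w-\pi(Y)+\pi(X)\ge0$. Put $\Delta=\max_X\pi(X)$. If every weight is at least $-W^-$, where $W^-\ge0$, then $\Delta\le(n-1)W^-$.

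### 2.2 Compressed Words

A *straight-line program* (SLP) is an acyclic grammar with one rule per nonterminal, of the form $A\to BC$ or $A\to\sigma$ for a letter $\sigma$. It generates one word. The *cut* of $A\to BC$ is the boundary between the words of $B$ and $C$. We write $g(v)$ for the least number of rules in an SLP for $v$. SLPs for factors, concatenations and powers are computable in polynomial time.

A *parsing* of $v$ divides it into phrases, each of which is a single letter or occurs within the prefix preceding it. The *greedy* parsing always takes the longest possible phrase. It has the least possible number of phrases, denoted $z(v)$.

**Theorem 1.**

(a) ([17, 4]) We have $z(v)\le g(v)$. From the greedy parsing of $v$, with a source position for each copied phrase, an SLP with $O(z(v)\log(|v|+1))$ rules is computable in polynomial time.

(b) ([10, 14]) Let a text and a pattern be given by SLPs. For each rule $A\to BC$ of the text, the occurrences of the pattern in the word of $A$ that touch the cut form an arithmetic progression. These progressions, and the last occurrence of the pattern in the text, are computable in polynomial time.

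### 2.3 Compressed Networks

**Definition 2.** A *compressed RDTN* is an RDTN together with a horizon $H$ and, for each $X\in\mathcal T$, an SLP for a *calendar* $D_X\in\{0,1\}^H$. A feasible schedule $s$ must also satisfy $0\le s(X)<H$ and $D_X[s(X)]=1$ for all $X$. The encoding length is denoted by $N$.

Thus a calendar is a $\mathtt t_2$-constraint whose windows are its maximal blocks of ones. We set $D_X[t]=0$ outside $[0,H)$.

**Definition 3.** The *superposition* of a compressed RDTN is the word $S$ of length $M=H+\Delta$, over the alphabet $2^{\mathcal T}$, given by
$$S[\ell]=\{X\in\mathcal T : D_X[\ell-\Delta+\pi(X)]=1\}.$$

## 3 Least Schedules on a Compressed Superposition

This section treats $\mathtt t_1$-constraints and calendars only. We assume that an SLP with $g$ rules for $S$ is at hand.

We represent a schedule $s$ by its *levels* $x(X)=s(X)-\pi(X)+\Delta$. Extend $S$ to all of $\mathbb Z$ by putting $S[\ell]=\mathcal T$ outside $[0,M)$. Call $x\in\mathbb Z^{\mathcal T}$ *admissible* if $x(Y)-x(X)\le w^\pi$ for every $\mathtt t_1$-constraint and $X\in S[x(X)]$ for every $X$. Then $s$ satisfies the $\mathtt t_1$-constraints and the calendars iff $x$ is admissible and lies in $[0,M)^{\mathcal T}$.

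Lower bounds propagate by *moves*, each of which carries a function $f:\mathbb Z\to\mathbb Z$:

- a constraint $Y-X\le w$ gives a move from $Y$ to $X$ with $f(\ell)=\ell-w^\pi$;
- each $X$ has a move to itself, with $f(\ell)=\ell+1$ if $X\notin S[\ell]$ and $f(\ell)=\ell$ otherwise.

Every such $f$ is non-decreasing and satisfies $f(\ell)\le\ell+1$. Moreover, $f(\ell)-\ell$ depends only on $S[\ell]$. A vector $x$ is admissible iff $x(Y)\ge f(x(X))$ for every move from $X$ to $Y$. In particular, admissible vectors are closed under pointwise maximum.

A *run* is a sequence of *configurations* $(X_0,\ell_0),\dots,(X_h,\ell_h)$ in which $\ell_{i+1}=f(\ell_i)$ for some move from $X_i$ to $X_{i+1}$. Its *rise* is $\max_{i\le i'}(\ell_{i'}-\ell_i)$, and its *span* is $\max_i\ell_i-\min_i\ell_i$. It is *progressive* if it visits each time-point at strictly increasing levels. Every contiguous part of a progressive run is progressive.

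**Lemma 1.** *For each $b\in[0,M]^{\mathcal T}$ there is a least admissible vector $\hat x\ge b$. For each $Y$, some progressive run with all levels in $[0,M]$ leads from a configuration $(X,b(X))$ to $(Y,\hat x(Y))$.*

*Proof.* Moves gain only at levels in $[0,M)$. So a run from $(X,b(X))$ never exceeds $M$, and once it is below 0 it stays there. Let $\hat x(Y)$ be the highest level at which such a run ends in $Y$. Then $\hat x\ge b$, and $\hat x$ is admissible because runs can be extended. By monotonicity of the moves, every admissible $x\ge b$ satisfies $x\ge\hat x$.

Take a shortest run attaining $\hat x(Y)$. Suppose it returns to a time-point at a level no higher than before. Deleting the part in between and replaying the remaining moves gives a shorter run that ends at least as high, a contradiction. So the run is progressive. It ends at a non-negative level, so it stays in $[0,M]$. ∎

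Such runs may be exponentially long. We shall skip over them by shortcuts attached to a few places of $S$.

For each rule $A\to BC$ used in deriving $S$, fix one occurrence of $A$ in the derivation, and call the position just after its cut an *anchor*. The positions $-1$ and $M$ are anchors too. For $j\ge0$ let
$$\rho_j=8n2^j,\qquad R_j=\{\alpha+i2^j:\alpha\text{ an anchor},\ |i|\le8n+1\}.$$
The *$j$-view* of a level $c$ is the factor $S[c-\rho_j\,..\,c+\rho_j]$. A *$j$-checkpoint* is a level with the same $j$-view as some $r\in R_j$. Note that $|R_j|=O(gn)$.

**Lemma 2.** *Any $2^j$ consecutive levels include a $j$-checkpoint.*

*Proof.* Every factor of the extended word of length at least two has an occurrence containing an anchor. For a factor inside $[0,M)$, take the lowest node of the derivation that covers it, and pass to the fixed occurrence of that nonterminal. A factor crossing an end of $[0,M)$ contains $-1$ or $M$. A factor outside $[0,M)$ also occurs starting at $M$.

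Apply this to $S[\ell-\rho_j\,..\,\ell+2^j-1+\rho_j]$. Let the occurrence be displaced by $\delta$ and contain the anchor $\alpha$. One level $r\in[\ell+\delta,\ell+\delta+2^j)$ is congruent to $\alpha$ modulo $2^j$. Since $|r-\alpha|\le\rho_j+2^j$, we have $r\in R_j$. The level $r-\delta\in[\ell,\ell+2^j)$ has the same $j$-view as $r$. ∎

**Definition 4.** A *shortcut of scale $j$* is a tuple $(X,Y,r,\gamma)$ with $r\in R_j$ and $\gamma\in\mathbb Z$. From a configuration $(X,\ell)$ one may *fire*, at any level $c\le\ell$:

- a move from $X$ to $Y$, which leads to $(Y,f(c))$; or
- a shortcut $(X,Y,r,\gamma)$ of scale $j$ such that $c$ and $r$ have the same $j$-view, which leads to $(Y,c+\gamma)$.

A sequence of firings *simulates* a run if it starts at the run's first configuration, fires only at levels that the run visits, and ends at the run's last time-point, at least as high as the run does.

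Starting higher never prevents a firing. So simulations of consecutive parts of a run can be concatenated. Our shortcuts will have the following two properties.

- **(Sound$_j$)** If a shortcut $(X,Y,r,\gamma)$ of scale $j$ can be fired at $c$, then moves alone, fired at levels within $\rho_j$ of $c$, lead from $(X,c)$ to $Y$ at a level at least $c+\gamma$.
- **(Complete$_j$)** Every progressive run of span at most $4n2^j$ that starts at a $j$-checkpoint is simulated by one firing of a shortcut of scale $j$.

The next lemma is the key step. A run may switch between scales many times. However, a long descent separates it into parts with no time-point in common, and this keeps the recursion from multiplying the cost.

**Lemma 3.** *Assume (Complete$_i$) for all $i<j$. Let $P$ be a progressive run of rise less than $2^j$ that visits $\kappa$ distinct time-points. Then $P$ is simulated by at most $(j+1)\kappa-1$ firings of moves and of shortcuts of scale less than $j$.*

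*Proof.* We use induction on $j$. If $j=0$, the levels never increase. Hence no time-point repeats, and $P$ has $\kappa-1$ moves.

Let $j\ge1$, and call a step *deep* if it descends by at least $2^{j+1}$. Suppose a time-point occurs at level $a$ before a deep step from level $\ell$ to level $\ell'$, and at level $a'$ after it. The bound on the rise gives
$$a'<\ell'+2^j\le\ell-2^j<a,$$
which is impossible in a progressive run. So deleting the deep steps leaves pieces $P_1,\dots,P_m$ with pairwise disjoint sets of time-points. The sizes $\kappa_1,\dots,\kappa_m$ of these sets sum to $\kappa$.

Each piece has span at most $n2^{j+1}=4n2^{j-1}$. To see this, consider the part between any two of its configurations. Starting from the earlier one, jump to the last visit of the current time-point in that part, take one step, and repeat. The jumps do not descend, and there are fewer than $n$ steps, none of them deep. So the later level is at most $n2^{j+1}$ below the earlier one. It is also less than $2^j$ above it.

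Split $P_i$ at its first configuration on a $(j-1)$-checkpoint. If there is none, take all of $P_i$ as the prefix. By (Complete$_{j-1}$), the suffix needs at most one firing. The prefix has rise less than $2^{j-1}$. Otherwise, as steps ascend by at most one, it would visit $2^{j-1}$ consecutive levels before its last configuration, and one of them would be a checkpoint by Lemma 2.

By induction the prefix needs at most $j\kappa_i-1$ firings. Adding the deep steps, the total is at most
$$(m-1)+\sum_i j\kappa_i\le(j+1)\kappa-1.\qquad∎$$

We now describe the algorithm. Its subroutine $\mathtt{Reach}(B,I,h)$ takes a set $B$ of configurations, an interval $I$ and a number $h$. For each $Y$ it returns the highest level of $Y$ reachable from $B$ by at most $h$ firings, all at levels in $I$, using moves and the shortcuts built so far.

The subroutine performs $h$ Bellman–Ford rounds. In each round, every move and shortcut is fired at the highest permitted level of $I$, which is optimal by monotonicity. For a shortcut, this level is given by the last occurrence of a view in a finite factor of the extended word $S$. Theorem 1(b) finds it.

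Let $J=\lceil\log_2(M+1)\rceil$. The algorithm $\mathtt{Least}(b)$ has two phases.

1. For $j=0,\dots,J-1$ in turn, and for all $r\in R_j$ and $X\in\mathcal T$, use the shortcuts of scale less than $j$ to compute
$$y=\mathtt{Reach}\big(\{(X,r)\},\ [r-4n2^j,\,r+4n2^j],\ 5n^3(j+1)\big).$$
For each $Y$ reached, create the shortcut $(X,Y,r,y(Y)-r)$ of scale $j$.
2. Return $\mathtt{Reach}\big(\{(X,b(X)):X\in\mathcal T\},\ [0,M],\ (J+1)n\big)$.

**Lemma 4.** *The shortcuts satisfy (Sound$_j$) and (Complete$_j$) for all $j<J$.*

*Proof.* Assume both properties for all smaller scales.

For soundness, take the firings that gave $y(Y)$ and expand each shortcut into moves. All these moves are fired within $4n2^j+\rho_j/2=\rho_j$ of $r$. If $c$ has the same $j$-view as $r$, the sequence can be translated by $c-r$.

For completeness, let the run start at $(X,c)$, where $c$ has the same $j$-view as $r\in R_j$. The run stays inside that view. So its translate by $r-c$ is a progressive run from $(X,r)$, with all levels within $4n2^j$ of $r$. Its configurations are distinct, so there are at most $n(4n2^j+1)\le5n^22^j$ of them.

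Cut this run into at most $5n^2$ segments of at most $2^j$ configurations each. Every segment has rise less than $2^j$. By Lemma 3, a segment and the move following it are simulated by at most $(j+1)n$ firings. Hence, if the translated run ends at $(Y,\ell)$, then $y(Y)\ge\ell$. Firing the resulting shortcut at $c$ simulates the original run. ∎

**Theorem 2.** *Given an SLP with $g$ rules for $S$ and a vector $b\in[0,M]^{\mathcal T}$, the algorithm $\mathtt{Least}(b)$ returns the least admissible vector $\hat x\ge b$ in time polynomial in $N$ and $g$.*

*Proof.* By Lemmas 1, 3 and 4, the output is at least $\hat x$. Conversely, expand all shortcuts into moves. If a move from $X$ to $Y$ is fired at $c\le\hat x(X)$, then $f(c)\le f(\hat x(X))\le\hat x(Y)$. So, by induction, the output is at most $\hat x$.

There are $O(gn^2J)$ calls to $\mathtt{Reach}$. Each makes $O(n^3J)$ rounds over the moves and $O(gn^3J)$ shortcuts. A shortcut of scale $j$ has $|\gamma|\le\rho_j+1+\max w^\pi$, by induction on $j$. Thus all numbers have polynomially many bits, and each firing takes polynomial time. ∎

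## 4 Algorithm for Compressed RDTPs

It remains to find an SLP for $S$ and to handle the explicit $\mathtt t_2$- and $\mathtt t_3$-constraints.

**Lemma 5.** *An SLP for $S$ is computable in time polynomial in $N$ and $g(S)$.*

*Proof.* We compute the greedy parsing of $S$, which has at most $g(S)$ phrases, and then apply Theorem 1(a). The *$X$-track* of a word over $2^{\mathcal T}$ is the binary word that records which letters contain $X$. Each track of $S$ is a calendar padded with zeros. So we have an SLP for any factor of any track.

Suppose that the prefix of length $t\ge1$ has been parsed. Theorem 1(a) gives an SLP $G$ for it. For $m\ge2$, the factor $F=S[t\,..\,t+m-1]$ occurs in this prefix iff it has an occurrence touching the cut of some rule of $G$.

Fix such a rule. For each $X$, apply Theorem 1(b) to the $X$-tracks of $G$ and $F$. This gives $n$ finite arithmetic progressions. The occurrences of $F$ touching the cut are exactly their common elements. The Chinese remainder theorem, in its form for arbitrary moduli, finds a common element in polynomial time or shows that there is none.

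Binary search on $m$ now gives the next phrase and its source. If no $m\ge2$ works, the phrase is the letter $S[t]$. ∎

**Theorem 3.** *There is a deterministic algorithm that finds a feasible schedule of a compressed RDTN, or reports that none exists, in time polynomial in $N$ and $g(S)$.*

*Proof.* Compute an SLP for $S$ by Lemma 5. The rest follows the reduction to 2-SAT in [6].

A *bound* is an inequality $x(X)\ge l$ or $x(X)\le u$. We write the explicit disjunctive constraints, in terms of levels, as clauses of at most two bounds. A $\mathtt t_2$-constraint, once overlapping windows are merged, gives its two outer bounds and one clause per gap. A $\mathtt t_3$-constraint gives four clauses by distributivity. Add the unit clauses $x(X)\ge0$ and $x(X)\le M-1$ for all $X$. We may then clip every lower bound $l$ into $[0,M]$.

For each lower bound $\lambda$, Theorem 2 gives the least admissible $x^\lambda\ge0$ satisfying $\lambda$. Treat the bounds as Boolean variables. Add the clause $\neg\lambda\vee\neg\mu$ whenever $x^\lambda$ violates the upper bound $\mu$.

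The truth values of the bounds in any feasible schedule satisfy this 2-CNF formula. Conversely, take a satisfying assignment, and let $x$ be the pointwise maximum of the $x^\lambda$ with $\lambda$ true. Then $x$ is admissible and satisfies every true lower bound. It also satisfies every true upper bound, because each of those $x^\lambda$ does. Hence $x$ represents a feasible schedule. ∎

**Corollary 1.** *Suppose that one word $v$ is given by an SLP, and that each calendar has the form "$D_X[t]=1$ iff $v[t]\in\Sigma_X$" for a set of letters $\Sigma_X$. If all $\mathtt t_1$-weights are at least $-W^-$, the RDTP is solvable in time polynomial in the input size and $W^-$.*

*Proof.* Pad $v$ with $\Delta$ new letters on each side to obtain $v'$. The letter $S[\ell]$ is a function of $v'[\ell\,..\,\ell+\Delta]$. So a copied phrase of $v'$ gives a copied phrase of $S$, once its last $\Delta$ positions are split off as single letters. Hence $z(S)\le(\Delta+1)(g(v)+2\Delta)$. Since $\Delta\le nW^-$, Theorems 1(a) and 3 apply. ∎

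## 5 Tractability Frontier for Automatic Calendars

We now fix one infinite calendar and allow arbitrary weights.

For a word $v$ over the digits $\{0,\dots,k-1\}$, where $k\ge2$, let $[v]$ be its value, most significant digit first. A sequence $\mathbf a:\mathbb N\to\Sigma$ is *$k$-automatic* [2] if some deterministic finite automaton, with states $Q$, initial state $q_{\rm in}$ and output map $\tau$, satisfies $\mathbf a([v])=\tau(q_{\rm in}v)$ for all $v$. Here $qv$ is the state reached from $q$ by reading $v$. We take the automaton to be minimal. So all states are reachable, and any two are distinguished by the output after some word of length less than $|Q|$.

**Definition 5.** An instance of $\mathrm{RDTP}(\mathbf a,k)$ is an RDTN with a horizon $H$ in binary and two further kinds of constraints:

- *letter constraints* $\mathbf a(X)\in\Sigma'$, for any $\Sigma'\subseteq\Sigma$;
- *granularity constraints* $X\in k^j\mathbb Z$, with $k^j$ in binary.

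The question is whether there is a feasible integer schedule with values in $[0,H)$.

**Definition 6.** The *pattern count* $p_{\mathbf a}(m)$ is the maximum, over $c_1,\dots,c_m\in[0,2^m)$, of the number of distinct tuples
$$(\mathbf a(t+c_1),\dots,\mathbf a(t+c_m)),\qquad t\in[0,2^m).$$

This function is non-decreasing and does not depend on the base.

**Theorem 4.** *For every $k$-automatic sequence $\mathbf a$, exactly one of the following holds.*

1. *The function $p_{\mathbf a}$ is polynomially bounded. Then the superpositions of all instances have SLPs of polynomial size, and $\mathrm{RDTP}(\mathbf a,k)$ is in P.*
2. *We have $p_{\mathbf a}(m)\ge2^{\Omega(m)}$. Then $\mathrm{RDTP}(\mathbf a,k)$ is NP-complete, even without $\mathtt t_3$-constraints.*

*The polynomials may depend on $\mathbf a$ and $k$. One can decide from the automaton which case holds.*

### 5.1 The Tractable Case

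**Lemma 6.** *If $p_{\mathbf a}$ is polynomially bounded, then the conclusions of case 1 hold.*

*Proof.* We may assume that each $X$ has one letter constraint and one granularity $k^{j_X}$. Let $q(h)$ be the state reached on the digits of $h$. For $j\ge j_X$, the state $q(h)$ determines which times in $[hk^j,(h+1)k^j)$ satisfy both constraints. So $D_X$ has an SLP of polynomial size, built from one nonterminal for each state and each $j$. By Theorem 3 it suffices to bound $g(S)$.

Pad $S$ with copies of the letter $\emptyset$ to length $k^L$, where $L=\lceil\log_kM\rceil$. Fix $j\le L$, and let *block $h$* be the factor on $[hk^j,(h+1)k^j)$. We show that there are polynomially many distinct blocks. Each block is a concatenation of $k$ blocks of the next smaller length, so this will bound $g(S)$.

Put $b_X=\lfloor(\pi(X)-\Delta)/k^j\rfloor$. The times of $X$ that correspond to block $h$ lie in $[(h+b_X)k^j,(h+b_X+2)k^j)$. Divide the range of $h$ into $O(n)$ intervals, each of which is a singleton or has the following property: for each $X$, these times lie inside $[0,H)$ throughout the interval, or outside it throughout.

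Fix an interval of the latter kind, starting at $h_0$, and ignore the time-points whose times lie outside. Block $h$ is determined by two pieces of data.

The first is the tuple of states $q(h+b_X)$ and $q(h+b_X+1)$. By minimality, a state $q(h')$ is determined by the letters $\mathbf a(k^ih'+r)$ with $i<|Q|$ and $0\le r<k^i$. For fixed $i$, the letters needed are those at $O(n)$ non-negative shifts of $t=k^i(h-h_0)$. All these numbers have $O(L+1)$ bits. So the tuple of states takes at most $p_{\mathbf a}(O(n+L))^{|Q|}$ values.

The second is the position, within the block, of the times of $X$ that are multiples of $k^{j_X}$. If $j_X\le j$, this does not depend on $h$. If $j_X>j$, there is one such time, at a fixed offset, when $h$ lies in a certain residue class modulo $k^{j_X-j}$, and there is none otherwise. Residue classes modulo powers of $k$ are nested or disjoint. So these data take at most $n+1$ values. ∎

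### 5.2 Relays

We first normalize the automaton. Let $\mathcal M_\ell$ be the set of maps $Q\to Q$ induced by words of length $\ell$. These sets are the powers of $\mathcal M_1$ in a finite semigroup, so $\mathcal M_\lambda\mathcal M_\lambda=\mathcal M_\lambda$ for some $\lambda\ge1$. Read $\lambda$ digits at a time and minimize again. This replaces $k$ by $k^\lambda$, leaves $p_{\mathbf a}$ unchanged, and only reduces the set of granularities. Thus, for the remaining lemmas, we may assume:

> (∗) A map induced by a non-empty word is induced by words of every positive length.

Maps act on the right and are composed from left to right. An idempotent map $e$ *has difference* $d\ge1$ if it is induced by two words of equal length whose values differ by $d$. We call $e$ *fat* if it has some difference. By (∗), the two words can be brought to any greater length by prefixing a word that induces $e$.

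A state $q$ is *inert* if $\tau(qv)$ is the same for all non-empty $v$. Every state reachable from an inert state is inert.

**Definition 7.** A *relay* consists of

- idempotents $f$ and $e$ with a common difference $d$,
- a state $p$ with $pf=p$, and
- words $y_0,y_1$ of equal length with $[y_1]-[y_0]=d$,

such that the states $q_0=py_0e$ and $q_1=py_1e$ are distinct and not both inert.

Informally, adding $d$ to a group of digits goes unnoticed in the contexts $f$ and $e$, but is remembered in the context $y_0$.

**Lemma 7.** *If there is no relay, then there is an integer $\mu\ge1$ with the following property. For all fat idempotents $f,e$ and all words $y,y'$ of equal length with $[y]\equiv[y']\pmod\mu$, the maps $fye$ and $fy'e$ coincide.*

*Proof.* We first prove the following claim.

*Claim. If $f$ and $e$ have a common difference $d$, then $fye$ depends only on $|y|$ and on $[y]\bmod d$.*

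If the claim fails, there are a state $p=pf$ and words $y_0,y_1$ of equal length with $[y_1]-[y_0]=d$ such that $q_0=py_0e$ differs from $q_1=py_1e$. Both $q_0$ and $q_1$ are inert, since there is no relay. Some word distinguishes them, so $p$ is not inert.

Consider the words of length $|y_0|+1+d$. By (∗), one of them, $y^*$, induces $f$, so $py^*f=p$. Suppose that $pyf=p$ and $[y']=[y]\pm d$ for two words of this length. Then $py'f=p$, since otherwise $y$ and $y'$ would give a relay with both idempotents equal to $f$. Hence $pyf=p$ whenever $[y]\equiv[y^*]\pmod d$.

One such $y$ begins with $y_0$ followed by a digit inducing $e$, because the remaining $d$ digits can produce every residue. So $p$ is reachable from the inert state $q_0$. This contradiction proves the claim.

Now let $e$ have difference $d_e$, and let $d$ be any positive multiple of $d_e$. Take a long word $y$ inducing $e$, and a word $y'$ of the same length with $[y']=[y]\pm d$. The claim gives $ey'e=eye=e$. Surrounding $y$ and $y'$ by a digit that induces $e$ shows that $e$ has difference $kd$.

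Therefore $\mu=k\prod_e d_e$, with the product over all fat idempotents, is a difference of every one of them. Apply the claim with $d=\mu$. ∎

**Lemma 8.** *If there is no relay, then $p_{\mathbf a}$ is polynomially bounded.*

*Proof.* Call a word *thin* if none of its non-empty factors induces a fat idempotent. The thin words form a regular language.

A regular language either has polynomially many words of each length, or contains $x\{v_0,v_1\}^*x'$ for some words $x,x'$ and distinct words $v_0,v_1$ of equal length [19]. The second case is impossible here. Indeed, for large $i$ two distinct words of $\{v_0,v_1\}^i$ induce the same map, and suitable equal powers of them induce a fat idempotent.

Write numbers with exactly $m+1$ digits. The *head* of such a word is its shortest non-thin prefix, and the *tail* is its shortest non-thin suffix. If the word is thin, both are the whole word. There are at most $B=\mathrm{poly}(m)$ possible heads and tails.

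The letter $\mathbf a([v])$ is determined by the head of $v$, the tail of $v$, and $[v]\bmod\mu k^{|\mathrm{tail}|}$. This is clear if the head and tail cover $v$. Otherwise $v=\mathrm{head}\cdot y\cdot\mathrm{tail}$. The head ends with a word inducing a fat idempotent, and the tail begins with one. The given data determine $|y|$ and $[y]\bmod\mu$, so Lemma 7 applies.

Fix $c_1,\dots,c_m$. The numbers with a given head form an interval. So, as $t$ varies, the tuple of heads of $t+c_1,\dots,t+c_m$ takes at most $mB$ values.

For the tails, choose $i$ such that $t+c_i$ has the longest tail, say of length $\ell$. Record $i$, this tail, and $(t+c_i)\bmod\mu k^\ell$. There are at most $mB\mu$ such records. A record determines $t\bmod\mu k^\ell$, and hence all the tails and all the residues needed. Therefore $p_{\mathbf a}(m)\le\mu m^2B^2$. ∎

### 5.3 The Hard Case

**Lemma 9.** *If there is a relay, then $p_{\mathbf a}(m)\ge2^{\Omega(m)}$, and $\mathrm{RDTP}(\mathbf a,k)$ is NP-hard without $\mathtt t_3$-constraints.*

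*Proof.* **Digit groups.** Take the two words witnessing the difference $d$ of $f$, and append to each a digit inducing $f$. Append a digit inducing $e$ to $y_0$ and $y_1$, and also to the two witnesses for $e$. Pad the first two pairs on the left by words inducing $f$, and the third by a word inducing $e$.

This gives pairs $u_b,v_b,w_b$, for $b\in\{0,1\}$, of a common length $\ell\ge2$ with
$$[u_1]-[u_0]=[v_1]-[v_0]=[w_1]-[w_0]=\delta:=kd,$$
$$pu_b=p,\qquad pv_b=q_b,\qquad q_bw_{b'}=q_b .$$
Put $K=k^\ell>\delta$, and fix a word $x$ with $q_{\rm in}x=p$.

The states $q_0,q_1$ are distinct and fixed by $e$. So a non-empty word distinguishes them, and by (∗) a single digit $r$ does. Some $q_b$ is not inert, so by (∗) some digit $r'$ has $\tau(q_br')\ne\tau(q_br)$. Name these two digits $r_0<r_1$. The $2\times2$ matrix
$$F(b,b')=\tau(q_br_{b'})$$
then has distinct rows and distinct columns.

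**Patterns.** Encode bits $\beta_1,\dots,\beta_\nu$ by the number
$$Z=\sum_{i=1}^{\nu}\beta_i\,\delta K^{\nu-i}.$$
For $c_i=[x\,u_0^{i-1}v_0\,w_0^{\nu-i}\,r]$ we have $\mathbf a(kZ+c_i)=\tau(q_{\beta_i}r)$. This gives $2^\nu$ tuples from numbers of $O(\nu)$ bits, which proves the first assertion.

**Local conditions.** Let $P$ be a power of $k$ and let $[l,u]\subseteq[0,P)$. The condition $X\bmod P\notin[l,u]$ is expressed by a new time-point $G\in P\mathbb Z$ with
$$u+1-P\le X-G\le l-1.$$
If $X\ge0$, any such $G$ is non-negative. So any condition on a bounded number of consecutive base-$K$ digits of $X$ takes a bounded number of constraints.

Introduce a time-point $Z\in[0,K^\nu)$ and require each of its base-$K$ digits to be $0$ or $\delta$. It then encodes $\nu$ bits as above, and we can impose any condition on six consecutive bits.

**Links.** Let $i<i'$ and $\Sigma'\subseteq\Sigma$. We show how to impose $F(\beta_i,\beta_{i'})\in\Sigma'$. Put
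$$P=K^{\nu-i'+1},\qquad c=[x\,u_0^{i-1}v_0\,w_0^{i'-i-1}]\cdot P .$$
Fix a word of length $\log_kP-1$ that induces $e$, and let $\theta_b$ be the value of this word followed by $r_b$. Thus $\theta_0<\theta_1<P$. Add time-points $Z',G\in P\mathbb Z$ and $Y$, with the constraints
$$0\le Z-Z'<P,\qquad 0\le Y-Z'-c<P,\qquad Y\bmod P\in\{\theta_0,\theta_1\},$$
$$0\le Y-c-\theta_1+P-G<P,\qquad 0\le Z-\delta P/K+P-G<P .$$

The first line says that $Z'$ is $Z$ with the bits from $i'$ on erased, and that $Y=Z'+c+\theta_b$ for some $b$. The second line says that $G=Z'+bP$ and that $G=Z'+\beta_{i'}P$. So the constraints can be met for every $Z$, and they force $Y=Z'+c+\theta_{\beta_{i'}}$.

The digits of $Y$ are therefore
$$x\ u_{\beta_1}\cdots u_{\beta_{i-1}}\ v_{\beta_i}\ w_{\beta_{i+1}}\cdots w_{\beta_{i'-1}},$$
followed by a word inducing $e$ and by $r_{\beta_{i'}}$. Hence $\mathbf a(Y)=F(\beta_i,\beta_{i'})$, and we add the constraint $\mathbf a(Y)\in\Sigma'$.

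If some letter occurs exactly once in $F$, a link can forbid exactly one pair of values of $(\beta_i,\beta_{i'})$. Otherwise two letters occur twice each. Since the rows differ and the columns differ, they lie on the two diagonals, and a link can impose $\beta_i=\beta_{i'}$.

**The reduction.** Given a 3-CNF formula, assign six consecutive bits to each clause. Each of its three variable occurrences receives two bits, for the value of the variable and for its negation. A local condition says that the two bits of each occurrence are complementary and that the clause is satisfied.

It remains to make any two occurrences of a variable agree. If links can impose equality, one link suffices. If links forbid one fixed pair, then choosing between the complementary bits at each end lets us forbid any pair of values, and two links suffice.

Choose $H$ larger than all the values needed. All numbers have $O(\nu)$ bits, and the network is consistent iff the formula is satisfiable. ∎

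*Proof of Theorem 4.* A schedule has polynomial size and can be checked in polynomial time, so the problem is in NP. If there is no relay, Lemmas 8 and 6 give case 1. If there is one, Lemma 9 gives case 2.

For decidability, there are finitely many choices of $f,e,p,q_0,q_1$. After padding, a relay for such a choice is witnessed by three pairs of words of one length. A finite automaton reading the six words in parallel can check the induced maps and states, and that the three differences are equal and positive. It remains to test these automata for emptiness. ∎

**Examples.** The Thue–Morse sequence gives the parity of the number of ones in binary. Its two-state automaton satisfies (∗) and has no inert state. The identity is induced by both $101$ and $110$, so it has difference 1. With $y_0=0$ and $y_1=1$ we get a relay, and the problem is NP-complete.

The paperfolding sequence gives, for $t>0$, the binary digit just above the lowest 1. Choose $i$ such that $t+c_i$ has the most trailing zeros. The index $i$, the number of those zeros and the letter $\mathbf a(t+c_i)$ determine the whole tuple. So $p_{\mathbf a}(m)=O(m^2)$, and the problem is in P.

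## 6 NP-completeness of Compressed $\mathtt t_2$HyTPs

A multi-head hyperarc-constraint has the form $X\ge\min_i(Y_i-w_i)$. Networks of such constraints, $\mathtt t_1$-constraints and explicit windows can be checked in NP ∩ co-NP [6]. With calendars, even a compressible superposition does not preserve this bound, unless NP = co-NP.

**Proposition 1.** *Consistency of networks with $\mathtt t_1$-constraints, multi-head hyperarcs and compressed calendars is NP-complete. This holds even if all weights are non-negative and the superposition has an SLP with $O(n)$ rules.*

*Proof.* Membership in NP is clear. Take a 3-CNF formula with variables $0,\dots,\nu-1$, and put $H=2^{\nu+1}$. A time-point $X$ holds an assignment in its binary digits.

For each literal $\lambda$, asserting that digit $i$ equals $b$, add time-points $Y_\lambda$ and $G_\lambda$. Give $G_\lambda$ the calendar $b2^i+2^{i+1}\mathbb Z$, and require
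$$0\le Y_\lambda-G_\lambda\le2^i-1,\qquad X\le Y_\lambda .$$
Thus $Y_\lambda$ is a time no earlier than $X$ whose digit $i$ equals $b$. For each clause, add the hyperarc $X\ge\min_\lambda Y_\lambda$ over its literals.

In a feasible schedule, every clause has a literal with $Y_\lambda=X$, and this literal is true. Conversely, let $X<2^\nu$ encode a satisfying assignment. Taking each $Y_\lambda$ as early as possible gives a feasible schedule.

All weights are non-negative, so $\pi=0$. The letter $S[t]$ depends only on the largest $i\le\nu$ such that $2^i$ divides $t$; call it $\sigma_i$. Then $S=(\sigma_\nu A_\nu)^2$, where $A_1=\sigma_0$ and $A_{i+1}=A_i\sigma_iA_i$. ∎

## 7 Conclusions and Future Works

For RDTPs with integer data, the number of windows can be replaced in a polynomial time bound by the compressed size of one superposition of the calendars. For automatic calendars with granularity constraints, this accounts for every tractable case, unless P = NP.

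Three questions remain. Our polynomial has high degree, and we have not tried to make the algorithm practical. The reduction of Lemma 9 uses granularity constraints, and we do not know whether the frontier of Theorem 4 moves when they are dropped. It would also be interesting to extend the dichotomy to calendars generated by substitutions of non-constant length.
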